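\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\breg}{D_\phi}
\newcommand{\sbreg}{D_{s\phi}}

\title{Approximate Bregman near neighbors by prefix sums: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdullah, Moeller and Venkatasubramanian gave two data structures for $(1+\eps)$-\emph{approximate nearest neighbor} (ANN) search under decomposable Bregman divergences. Both replace the triangle inequality by a \emph{reverse triangle inequality} and \emph{$\mu$-defectiveness}. The first applies to generic distances with these properties and has polylogarithmic query time. The second has linear size and logarithmic query time, but also needs a bound $c_0$ on ratios of second derivatives.

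We derive both results from one short, self-contained argument. We sort the data along each axis and replace each coordinate by the sum of the gaps that precede it. The two inequalities then telescope, and what remains is to minimize a Lipschitz function on a Euclidean point set. In fixed dimension $d$ this gives a deterministic structure of size $O(n)$ with query time $O(\log n+(\mu^2/\eps)^d\log 2\mu)$. It handles symmetric and asymmetric distances together, and it does not need $c_0$.
\end{abstract}

\section{Introduction}

Histograms and spectra are often compared using a \emph{Bregman divergence}, such as the Kullback--Leibler or Itakura--Saito divergence. Searching a collection of such objects is a nearest neighbor problem with neither symmetry nor a triangle inequality, so the usual analyses do not apply.

Abdullah, Moeller and Venkatasubramanian~\cite{amv} obtained the first guarantees for approximate search in this setting. They assume that the square root of the divergence is \emph{$\mu$-defective}: moving a point by $\delta$ changes its distance to the query by at most $\mu\delta$. In fixed dimension, their first algorithm takes $(\mu\log n/\eps)^{O(d)}$ time per query and $O(n\log^{d-1}n)$ space. It also applies to generic decomposable $\mu$-defective distances that satisfy a reverse triangle inequality. Their second algorithm assumes in addition that the second derivatives of the generating function vary by a factor of at most $c_0^2$. It uses $O(n)$ space and has query time
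\[
O\Bigl((\mu+1)^d d^{d/2}\log n+\bigl(2c_0^4(\mu+1)\mu^3\sqrt d/\eps\bigr)^d\Bigr).
\]

We prove a single statement, Theorem~\ref{main}, that implies both results. Under the hypotheses of the \emph{first} algorithm, it gives $O(dn)$ space and query time
\[
2^{O(d)}\bigl(\log n+(\lambda/\eps)^d\log 2\lambda\bigr).
\]
Here $\lambda=\mu$ for symmetrized divergences, $\lambda=\mu^2$ for asymmetric ones, and $\lambda\le d\mu^2$ for generic distances.

\subsection{Overview of Techniques}

The proof in~\cite{amv} rebuilds Euclidean search inside the Bregman geometry. This takes covering lemmas for four kinds of balls and cubes, a randomized ring-separator tree with duplicated points, two quadtree searches, and a numerical procedure for bisecting intervals. Much of the argument is then repeated for the asymmetric case. We instead change coordinates at the outset, in Lemma~\ref{straight}, and all later geometry is Euclidean.

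\paragraph{Straightening the axes.}
On each axis, measure the gaps between consecutive data values and lay these gaps end to end. Summing $\mu$-defectiveness over the gaps shows that the distance to any query is a Lipschitz function of the new coordinates. The factor $\mu$ is paid only once, however many gaps there are. Summing the reverse triangle inequality shows that a run of gaps is no longer than the interval it fills. Hence the nearest neighbor lands close to a point that we can compute from the query.

\paragraph{Minimizing a Lipschitz function.}
The rest uses familiar Euclidean tools, which we prove in full. A few binary searches estimate the minimum. We then descend a quadtree and test one point in each nearby cell. By the Lipschitz property, any point of a small cell is almost as good as the best one.

\section{Related Work}

The closest work is~\cite{amv}. From it we take the two hypotheses, the use of square roots, the inequality in Lemma~\ref{rti}, and the plan of refining a rough answer in a quadtree, which is standard in Euclidean space~\cite{book}. The notion of $\mu$-defectiveness is traced there to Farag\'o, Linder and Lugosi~\cite{fll}. We know of no other proof of the bounds of~\cite{amv} under the same hypotheses.

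Abdelkader, Arya, da Fonseca and Mount~\cite{aafm} reach $O(\log(n/\eps))$ query time with $O(n\eps^{-d/2}\log(1/\eps))$ space, for divergences that satisfy a smoothness condition and need not be decomposable. Their proof combines approximate Voronoi diagrams, convexification and approximate ray shooting. Bregman ball trees~\cite{cayton} and kd-trees~\cite{pw} are practical, but come without a sublinear query bound. Exact Bregman queries lift to Euclidean queries in one more dimension~\cite{nielsen}; such a lifting preserves the order of distances but not their ratios.

Our change of coordinates is a discrete relative of the map $x\mapsto\int^x\sqrt{\phi''}$, which makes the Riemannian metric of a decomposable divergence Euclidean~\cite{gzyl,ggn}. Xu, Silwal and Indyk~\cite{xsi} observed that fine nets for a proxy metric support $(1+\eps)$-approximate search in any comparable metric, with bounds that depend on the spread. Our last step uses the same principle. The shifting lemma is due to Chan~\cite{chan98}, improving on Bern~\cite{bern}. Its use with the Z-order is due to Liao, Lopez and Leutenegger~\cite{lll} and Chan~\cite{chan02}; see also~\cite{chj}. Lemma~\ref{access} describes the standard compressed quadtree~\cite{book}. Our contribution is the reduction in Section~\ref{sec:straight}, which makes these tools sufficient.

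\section{Definitions}

The domain is a product of intervals $M=M_1\times\dots\times M_d$. A \emph{distance} is a function $D:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal. We are given a set $P\subset M$ of $n\ge2$ points. For $q\in M$ and $0<\eps\le1$, a \emph{$(1+\eps)$-ANN} of $q$ is a point $p\in P$ with $D(p,q)\le(1+\eps)\min_{p'\in P}D(p',q)$. Queries in the first argument are handled by applying everything to the reversed distance. We write $\|\cdot\|$ for the Euclidean norm.

\begin{defn}[Decomposability]
$D$ is \emph{decomposable} if $D(x,y)=g\bigl(\sum_i h_i(x_i,y_i)\bigr)$, where $g$ is nondecreasing and $h_i$ is a distance on $M_i$. We put $D_i=g\circ h_i$. If $g$ is the square root, we call $D$ \emph{quadratic}.
\end{defn}

Thus $D(x,y)\ge D_i(x_i,y_i)$, with equality when $x$ and $y$ agree outside coordinate $i$. If $D$ is quadratic, then $D(x,y)$ is the norm of the vector $(D_i(x_i,y_i))_i$, and the Euclidean triangle inequality gives
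\begin{equation}\label{mink}
|D(x,q)-D(y,q)|^2\le\sum_i|D_i(x_i,q_i)-D_i(y_i,q_i)|^2 .
\end{equation}

\begin{defn}[$\mu$-defectiveness]
For $\mu\ge1$, $D$ is \emph{$\mu$-defective} if $|D(x,q)-D(y,q)|\le\mu D(x,y)$ for all $x,y,q\in M$.
\end{defn}

By exchanging $x$ and $y$, we may replace the right side by $\mu\min\{D(x,y),D(y,x)\}$. Let $\alpha\ge1$ be a number such that $D(y,x)\le\alpha D(x,y)$ for all $x,y$. Setting $q=x$ shows that $\alpha=\mu$ always works, and $\alpha=1$ works for symmetric $D$. Restricting to an axis-parallel line shows that each $D_i$ inherits both $\mu$ and $\alpha$.

\begin{defn}[Reverse triangle inequality and rulers]
A function $w:M_i\times M_i\to[0,\infty)$ satisfies the \emph{reverse triangle inequality} (RTI) if $w(a,b)+w(b,c)\le w(a,c)$ whenever $a\le b\le c$. A \emph{ruler} for $D_i$ is a symmetric function $w_i$ satisfying the RTI such that $w_i(a,b)$ always lies between $D_i(a,b)$ and $D_i(b,a)$.
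\end{defn}

For the generic distances of~\cite{amv}, each $D_i$ satisfies the RTI, so $D_i(\min\{a,b\},\max\{a,b\})$ is a ruler.

\paragraph{Bregman divergences.}
Let $\phi(x)=\sum_i\phi_i(x_i)$, where each $\phi_i$ is strictly convex and differentiable on $M_i$. The divergence generated by $\phi$ and its symmetrization are
\[
\breg(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle,\qquad
\sbreg(x,y)=\tfrac12\bigl(\breg(x,y)+\breg(y,x)\bigr).
\]
We call $\sqrt{\breg}$, its reversal, and $\sqrt{\sbreg}$ the three \emph{Bregman distances}. All are quadratic. A $(1+\eps/3)$-ANN for one of them is a $(1+\eps)$-ANN for its square.

\paragraph{Computation model.}
We use a real RAM that evaluates $D$ in $O(d)$ time and a ruler in $O(1)$ time. The parameters $\mu$ and $\alpha$ are known. As is usual for compressed quadtrees~\cite{book}, on which the second algorithm of~\cite{amv} also relies, we can take floors, round to a power of two, and find the first binary digit at which two numbers differ. Section~\ref{sec:main} shows that the bounds of the first algorithm hold without these three operations.

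\section{Properties of Bregman Divergences}

\begin{lemma}\label{rti}
The function $w_i=\sqrt{D_{s\phi_i}}$ is a ruler in coordinate $i$ for each of the three Bregman distances.
\end{lemma}

\begin{proof}
It is symmetric, and its square is the average of $D_i(a,b)^2$ and $D_i(b,a)^2$. Also $2w_i(a,b)^2=(b-a)(\phi_i'(b)-\phi_i'(a))$. So for $a\le b\le c$ the RTI is the Cauchy--Schwarz inequality $\sqrt{xy}+\sqrt{x'y'}\le\sqrt{(x+x')(y+y')}$, with $x=b-a$, $x'=c-b$, and $y,y'\ge0$ the corresponding increments of $\phi_i'$.
\end{proof}

Theorem~\ref{main} needs nothing else about these divergences. The next lemma shows that its hypothesis holds whenever $c_0$ is finite, which is established in~\cite{amv} by computing limits.

\begin{lemma}\label{finite}
Suppose that each $\phi_i''$ is continuous, with $0<A_i\le\phi_i''\le B_i$ on $M_i$, and let $c_0^2=\max_iB_i/A_i$. Then each Bregman distance is $c_0^2$-defective, and we may take $\alpha=c_0$.
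\end{lemma}

\begin{proof}
By~\eqref{mink} and summation over coordinates, it suffices to treat $d=1$. Let $F=D^2$. Taylor's theorem gives $\frac A2(x-q)^2\le F(x,q)\le\frac B2(x-q)^2$, which proves the claim about $\alpha$. The derivative $\partial_xF(x,q)$ is $\phi'(x)-\phi'(q)$, or $\phi''(x)(x-q)$, or their average. In each case $|\partial_xF|\le B|x-q|$, so $|\partial_x\sqrt F|\le B/\sqrt{2A}$ for $x\ne q$. Therefore
\[
|D(x,q)-D(y,q)|\le\frac{B}{\sqrt{2A}}\,|x-y|\le\frac BA\,D(x,y).\qedhere
\]
\end{proof}

\section{Straightening the Axes}\label{sec:straight}

Let $D$ be decomposable and $\mu$-defective, with rulers $w_1,\dots,w_d$. Put $\kappa=1$ if $D$ is quadratic, and $\kappa=\sqrt d$ otherwise. Let $X_i=\{a_1<a_2<\cdots\}$ be the set of $i$th coordinates of points of $P$, and define
\[
u_i(a_k)=\sum_{j<k}w_i(a_j,a_{j+1}).
\]
This gives an injective map $u=(u_1,\dots,u_d)$ on the grid $G=X_1\times\dots\times X_d$, and $P\subseteq G\subseteq M$. We store only the $d$ lists, not the grid. After multiplying $D$ and the rulers by a constant, we may assume that $u(G)\subset[0,1)^d$.

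A \emph{corner} of a query $q$ is a point $z\in G$ in which each $z_i$ is either the largest element of $X_i$ that is at most $q_i$, or the smallest that is at least $q_i$. There are at most $2^d$ corners, and $d$ binary searches determine them.

\begin{lemma}[Straightening]\label{straight}
Let $q\in M$.
\begin{enumerate}
\item[(a)] For all $x,y\in G$, we have $|D(x,q)-D(y,q)|\le\kappa\mu\,\|u(x)-u(y)\|$.
\item[(b)] For every $p\in P$, some corner $z$ of $q$ satisfies $\|u(p)-u(z)\|\le\kappa\alpha\,D(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Walk from $x$ to $y$ along a shortest path in the grid. A step between consecutive values $a,b\in X_i$ changes $D(\cdot,q)$ by at most
\[
\mu\min\{D_i(a,b),D_i(b,a)\}\le\mu\,w_i(a,b)=\mu\,|u_i(a)-u_i(b)|.
\]
The total change is at most $\mu\sum_i|u_i(x_i)-u_i(y_i)|\le\sqrt d\,\mu\|u(x)-u(y)\|$. If $D$ is quadratic, apply the case $d=1$ to each $D_i$ and combine the results by~\eqref{mink}.

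(b) Choose the corner $z$ so that each $z_i$ lies between $p_i$ and $q_i$. Apply the RTI along the elements of $X_i$ from $p_i$ to $z_i$, and then on to $q_i$. This gives
\[
|u_i(p_i)-u_i(z_i)|\le w_i(p_i,q_i)\le\alpha D_i(p_i,q_i).
\]
The vector $(D_i(p_i,q_i))_i$ has norm at most $\kappa D(p,q)$.
\end{proof}

Put $U=u(P)$ and $\lambda=\kappa^2\alpha\mu$. Given $q$, define $f$ on $U$ by $f(u(p))=\kappa\alpha D(p,q)$. Let $x^*$ minimize $f$, and let $r=f(x^*)$. Our task is to find $x\in U$ with $f(x)\le(1+\eps)r$. Lemma~\ref{straight} says that
\begin{equation}\label{euclid}
f\text{ is $\lambda$-Lipschitz},\qquad\text{and}\qquad\|x^*-v\|\le r
\end{equation}
for the image $v=u(z)$ of some corner $z$. We call such a point $v$ an \emph{anchor}. The next two sections use only~\eqref{euclid}.

\section{Computing a rough approximation}

A \emph{cell} of side $s$ is a cube $\prod_i[k_is,(k_i+1)s)$, where $s$ is an integer power of two and the $k_i$ are nonnegative integers. Its \emph{children} are the $2^d$ cells of side $s/2$ inside it. The \emph{Z-order} sorts the points of $[0,\infty)^d$ by the interleaved binary digits of their coordinates. Every cell is an interval of this order. In $O(d)$ time we can compare two points and find the smallest cell containing both.

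Let $m=2d+1$, and let $\tau_j=(j/m,\dots,j/m)$ for $0\le j<m$.

\begin{lemma}[Shifting~\cite{chan98}]\label{shift}
For distinct $x,y\in[0,1)^d$, there is a $j$ such that $x+\tau_j$ and $y+\tau_j$ lie in one cell of side at most $2m\|x-y\|$.
\end{lemma}

\begin{proof}
Let $s$ be the power of two with $m\|x-y\|<s\le2m\|x-y\|$. If $s\ge2$, the cell $[0,s)^d$ works. Otherwise $s=2^{-k}$ with $k\ge0$. If the cells of side $s$ separate $x+\tau_j$ from $y+\tau_j$ in coordinate $i$, then the closed interval between $x_i$ and $y_i$ contains a number
\[
as-j/m=(am-2^kj)\,s/m,\qquad a\in\mathbb Z.
\]
This interval is shorter than $s/m$, so it contains at most one multiple of $s/m$. That multiple determines $2^kj$ modulo $m$, and hence determines $j$, because $m$ is odd. So each of the $d$ coordinates rules out at most one of the $m$ shifts.
\end{proof}

In preprocessing, we sort each of the $m$ sets $U+\tau_j$ in Z-order. Given $v$, we find in the $j$th list the last point not after $v+\tau_j$ and the first point not before it. Let $R$ be the least value of $f$ on the at most $2m$ points of $U$ found in this way. Computing $R$ takes $O(d^2\log n)$ time.

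\begin{lemma}\label{rough}
If $v$ is an anchor, then $r\le R\le Kr$, where $K=1+2m\sqrt d\,\lambda$.
\end{lemma}

\begin{proof}
If $v=x^*$, then $x^*$ itself is found. Otherwise some cell of side at most $2mr$ contains both $v+\tau_j$ and $x^*+\tau_j$. This cell is an interval of the order, so it also contains one of the two points $x+\tau_j$ found in list $j$. Then $f(x)\le r+\lambda\|x-x^*\|\le Kr$.
\end{proof}

\section{Computing a $1+\eps$ approximation}

\subsection{Preprocessing}

To \emph{access} a cell $C$ is to find a point of $C\cap U$, or to learn that there is none. In the latter case we call $C$ \emph{empty}.

\begin{lemma}\label{access}
In $O(dn\log n)$ time we can build a structure of size $O(dn)$ that accesses any cell in $O(d\log n)$ time. Once a cell has been accessed, all its children can be accessed in $O(d2^d)$ time.
\end{lemma}

\begin{proof}
Sort $U$ in Z-order. For a nonempty cell $C$, the set $C\cap U$ is a subarray, which we call its \emph{block}. We build a tree of blocks with root $U$. Given a block with two or more points, take the smallest cell containing its first and last points. The nonempty children of that cell split the block into at least two blocks. We find these by binary search and make them its children in the tree. The tree has $n$ leaves, and hence fewer than $2n$ nodes. We list the nodes in a table sorted by their pairs of endpoints.

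Consider a cell $C$ whose block is a node. If the first and last points of the block lie in the same child of $C$, then that child has the same block and the other children are empty. Otherwise $C$ is the smallest cell containing these two points, and the blocks of its children are the children of the node. This gives the second time bound. By induction from $[0,1)^d$, it also shows that every block is a node. To access an arbitrary cell, find the endpoints of its block by binary search and look them up in the table.
\end{proof}

\subsection{Query handling}

Put $t=2\lambda/\eps$. The procedure $\textsc{Search}(v)$ is as follows.

\begin{enumerate}
\item Compute $R$. If $R=0$, return the point that attains it.
\item Let $s$ be the power of two in $[2R,4R)$. At most $2^d$ cells of side $s$ meet the cube $v+[-R,R]^d$. Visit those that are nonempty.
\item To \emph{visit} a cell $C$ of diameter $\delta$, test whether
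\begin{equation}\label{test}
\operatorname{dist}(v,C)\le\min\{R,\,t\delta\}\qquad\text{and}\qquad t\delta\ge R/K.
\end{equation}
If so, evaluate $f$ at one point of $C\cap U$ and visit the nonempty children of $C$.
\item Return the best point evaluated in steps 1--3.
\end{enumerate}

\begin{lemma}\label{correct}
If $v$ is an anchor, then $\textsc{Search}(v)$ returns a point $x$ with $f(x)\le(1+\eps)r$.
\end{lemma}

\begin{proof}
We may assume $R>0$, so that $0<R/K\le r\le R$ by Lemma~\ref{rough}. A cell containing $x^*$ is within distance $r$ of $v$, so it passes~\eqref{test} whenever $t\delta\ge r$. One of the starting cells contains $x^*$ and has $t\delta\ge r$. The search therefore follows $x^*$ down to a cell with $r\le t\delta<2r$. The point $x$ evaluated there satisfies $f(x)\le r+\lambda\delta\le(1+\eps)r$.
\end{proof}

\begin{lemma}\label{time}
For every $v\in[0,1)^d$, anchor or not, $\textsc{Search}(v)$ takes $2^{O(d)}(\log n+(\lambda/\eps)^d\log2\lambda)$ time.
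\end{lemma}

\begin{proof}
The cells of diameter $\delta$ within distance $\rho$ of $v$ are disjoint, have volume $(\delta/\sqrt d)^d$, and lie in a ball of radius $\rho+\delta$. The unit ball has volume at most $(2\pi e/d)^{d/2}\le(5/\sqrt d)^d$, so there are at most $5^d(1+\rho/\delta)^d$ such cells. Writing $\sigma=R/\delta$, we see that at most $5^d(1+\min\{\sigma,t\})^d$ cells of diameter $\delta$ pass~\eqref{test}, and that none pass if $\sigma>Kt$.

The value of $\sigma$ starts above $1/(4\sqrt d)\ge1/K$ and doubles at each level. The levels with $1\le\sigma\le t$ contribute a geometric sum of at most $2(10t)^d$ cells. There are $O(\log K)$ other levels, and each contributes at most $(10t)^d$. By Lemma~\ref{access}, each cell that passes costs $O(d2^d)$ time. Computing $R$ and accessing the starting cells costs $2^{O(d)}\log n$. Finally, $\log K=O(\log 2d+\log2\lambda)$.
\end{proof}

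\section{Logarithmic bounds, without further assumptions}\label{sec:main}

\begin{theorem}\label{main}
Let $D$ be a decomposable $\mu$-defective distance on $M$ with a ruler in each coordinate. In particular, $D$ may be any $\mu$-defective Bregman distance, or any decomposable $\mu$-defective distance whose coordinates satisfy the RTI. Given $n$ points of $M$, we can deterministically build in $O(d^2n\log n)$ time a structure of size $O(dn)$ that, for any $q\in M$ and $0<\eps\le1$, finds a $(1+\eps)$-ANN of $q$ in time
\[
2^{O(d)}\bigl(\log n+(\lambda/\eps)^d\log2\lambda\bigr).
\]
Here $\lambda=\alpha\mu$ if $D$ is quadratic, and $\lambda=d\alpha\mu$ otherwise. We may take $\alpha=1$ if $D$ is symmetric, and $\alpha=\mu$ in all cases.
\end{theorem}

\begin{proof}
Compute the prefix sums $u_i$, the $m$ sorted lists (stored as lists of indices), and the structure of Lemma~\ref{access}. Given $q$, run $\textsc{Search}(u(z))$ for each of its at most $2^d$ corners $z$, and return the best answer. By Lemma~\ref{straight}, one of the points $u(z)$ is an anchor. Lemma~\ref{correct} gives correctness, and Lemma~\ref{time} gives the running time. Bregman distances have rulers by Lemma~\ref{rti}.
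\end{proof}

\paragraph{Recovering the earlier bounds.}
The table lists the explicit query bounds of~\cite{amv}, each with the value of $\lambda$ for which Theorem~\ref{main} implies it. The comparison uses $2^{O(d)}=O(d^{d/2})$ and $\log2x=O(x)$ for $x\ge1$. The fourth row also uses Lemma~\ref{finite}.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l}
Algorithm & Distance & Query time in~\cite{amv}, up to a constant & $\lambda$\\ \hline
First & $\sqrt{\sbreg}$ & $4^d\mu^{3d}d^{d/2}\eps^{-d}\log^{2d}n$ & $\mu$\\
First & generic, symmetric & $4^d\mu^{3d}d^{O(d)}\eps^{-d}\log^{2d}n$ & $d\mu$\\
First & $\sqrt{\breg}$ & $8^d\mu^{6d}(\mu+1)^{2d}d^{d}\eps^{-2d}\log^{3d}n$ & $\mu^2$\\
Second & $\sqrt{\sbreg}$ & $4^d\mu^dd^{d/2}c_0^{4d}(\log n+2^d\eps^{-d})$ & $\min\{\mu,c_0^2\}$\\
Second & $\sqrt{\breg}$ & $(\mu+1)^dd^{d/2}\log n+(2c_0^4(\mu+1)\mu^3\sqrt d/\eps)^d$ & $\mu^2$
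\end{tabular}
\end{center}

\paragraph{Avoiding operations on digits.}
The first algorithm of~\cite{amv} uses orthogonal range searching rather than operations on digits, and we can do the same. A range tree on $U$ has size $O(n\log^{d-1}n)$, and in $O(\log^dn)$ time it returns a point in a given box or reports that there is none~\cite{bentley}.

In step 1, let $R=f(x)$, where $x$ is an exact $\ell_\infty$-nearest neighbor of $v$ in $U$. Its distance from $v$ is one of the numbers $|y_i-v_i|$ with $y\in U$. These form $2d$ lists whose order is known from preprocessing, so binary search finds $x$ with $O(d\log n)$ box queries. If $v$ is an anchor, then $\|x-x^*\|\le2\sqrt d\,r$, and so $R\le Kr$ as before. In step 2, start from the single cube $v+[-R,R]^d$, obtain cells from it by repeated halving, and access each by a box query. The proofs of Lemmas~\ref{correct} and~\ref{time} still apply, with the time multiplied by $O(\log^dn)$. This is within the first three rows of the table.

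\section{Further work}

Lemma~\ref{straight} relies on the coordinate structure, so it says nothing about matrix divergences. It would be useful to have a substitute for prefix sums in that setting. We also do not know whether the additional factor $\alpha^d$ for asymmetric distances is necessary in fixed dimension. In high dimension, there are lower bounds for non-adaptive data structures that grow with the asymmetry~\cite{av}.

\end{document}
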